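# A Sharp Cross-Sectional Sample Size for Gaussian Inference in Distributional Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional autoregression is fitted to $T$ densities, each estimated from $N$ observations. The existing limit theory for its forecast takes $N$ to be of larger order than $T^2$. We derive the limit distribution of the forecast error when $N$ diverges at an arbitrary rate. With $K$ principal components, the error consists of a parameter estimation term of order $\sqrt{K/T}$ and a term of order $1/\sqrt N$ due to the last cross-section alone. The usual Gaussian limit, with a data-dependent scale, holds if and only if $NK/T\to\infty$. When $NK/T\to0$, the limit is mixed normal and attains an efficiency bound that applies even to a forecaster who knows the model. We give one confidence interval that is valid in all regimes. The theory allows almost all of the retained components to be sampling noise.

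JEL classification codes: C13, C14, C22

Key words and phrases: functional autoregression, repeated cross-sections, density forecasting, sampling error, mixed normality, efficiency

## 1 Introduction

Distributions of incomes or asset returns are seen only through samples. A statement about the precision of their forecasts must therefore account for the number of periods $T$ and the number of observations per period $N$.

Hu, Park and Qian (2025), henceforth HPQ, model demeaned densities by $w_t=Aw_{t-1}+\varepsilon_t$ and estimate $A$ from $K$ principal components. Their main distributional result, Theorem 8, asserts that
$$\sqrt{T/K}\,(\hat A\hat w_T-Aw_T)\to_d\mathbb N(0,\Sigma),\tag{1}$$
where $\Sigma$ is the innovation variance. It assumes that $N\ge cT^{2/r}\ln^sT$, where $N^{-r}$ is the mean squared error of the density estimator. Even at the parametric rate $r=1$, this requires more than $T^2$ observations per period. Their own applications have $(T,N)$ close to $(212,1900)$ and $(420,2500)$.

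This paper finds the exact requirement on $N$ and describes what happens when it fails. For general estimation errors of the kind HPQ consider, provided they do not anticipate future innovations, the condition is $N\gg(T/K)^{1/r}$, and it cannot be weakened. For undersmoothed density estimates from random samples, the nonparametric exponent disappears. We show that the forecast error is approximately normal, with random variance
$$\frac{\hat h}{T}\,\Sigma+\frac1N\,\Psi(f_T).$$
Here $\hat h$ is an observable quantity of order $K$, and $\Psi(f_T)$ is a sampling variance determined by the last density. The threshold for the Gaussian limit is then $N\gg T/K$, and in one example the HPQ estimator needs only $N=T^{1/2+\epsilon}$. Far below the threshold the forecast is efficient. We also show that $K$ in (1) must in general be replaced by $\hat h$.

The statistical theory of functional autoregression goes back to Bosq (2000). For exactly observed curves, Mas (2007) proved a version of (1) with random centering and $K=o(T^{1/4}/\ln T)$, and Mas and Roche (2026) obtained minimax prediction bounds. Chen, Guo and Qiao (2022) and Seong and Seo (2021) handle contaminated functional regressors by instruments. Chang, Chen and Schorfheide (2024) incorporate density estimation error in a Bayesian state space model. The closest analogue of our variance formula is due to Bai and Ng (2006), who treat forecasts from a fixed number of estimated factors under $\sqrt T/N\to0$. Here the number of regressors diverges, they need not be consistently estimated, and $N$ may grow arbitrarily slowly. The need for a random scale was pointed out in functional regression by Yeon, Dai and Nordman (2023). That smoothing by $A$ restores the root-$N$ rate is an instance of the plug-in property of Bickel and Ritov (2003).

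Section 2 sets out the model and Section 3 the estimators. Section 4 contains the limit theory and the efficiency bound. Section 5 works through examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model and Preliminaries

### 2.1 The Model

Let $f_t=\mu+w_t$ be random densities on $[0,1]$ with mean $\mu$. The process $(w_t)$ takes values in $H=\{v\in L^2[0,1]:\int v=0\}$ and satisfies
$$w_t=Aw_{t-1}+\varepsilon_t .$$
Let $Q$ be its variance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $(v_k)$.

**Assumption 1.**

(a) $\|A^k\|<1$ for some $k$, the $\varepsilon_t$ are i.i.d. with mean zero and variance $\Sigma$, and $(w_t)$ is the stationary solution.

(b) $Q$ is injective and $\mathbb E\langle v_k,w_t\rangle^4\le C\lambda_k^2$ for all $k$.

(c) $\|Q^{-1/2}A\|<\infty$.

These conditions are also imposed by HPQ. Part (c) makes $A$ Hilbert–Schmidt.

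We observe
$$\hat f_t=Lf_t+\eta_t+b_t,\qquad \eta_t=\eta(f_t,U_t),\qquad t=1,\dots,T.$$
The linear smoother $L$ preserves integrals and has $\|L\|\le C$. The sampling error $\eta_t\in H$ is generated by a random input $U_t$, and $b_t\in H$ is any remaining error. All three may depend on $T$. Write $V(f)$ for the variance of $\eta(f,U_t)$, and $V=\mathbb EV(f_t)$.

**Assumption 2.**

(a) $(U_t)$ is i.i.d. and independent of $(\varepsilon_t)$. The process $(\varepsilon_t,U_t,b_t)$ is adapted to a filtration $(\mathcal F_t)$ such that $(\varepsilon_{t+1},U_{t+1})$ is independent of $\mathcal F_t$.

(b) There are $\sigma,\nu\to0$ such that, for all $f,f'$ in a set carrying the law of $f_t$, we have $\mathbb E\eta(f,U_t)=0$ and
$$\|V(f)\|\le C\sigma^2,\quad \mathbb E\|\eta(f,U_t)\|^4\le C\nu^4,\quad \mathbb E\|\eta(f,U_t)-\eta(f',U_t)\|^4\le C\nu^4\|f-f'\|.$$

(c) Either $\sigma=\nu=0$, or $\sigma>0$ and $\sigma^{-2}V$ converges strongly.

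For $N$ random draws and bandwidth $1/J$, we will have $\sigma^2=1/N$ and $\nu^2=J/N$. The framework of HPQ corresponds to $L=I$ and $\eta_t=0$.

### 2.2 Some Preliminaries

We write $(u\otimes v)x=\langle v,x\rangle u$ and use $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Operators on $H$ are extended by zero on constants. The positive constants $c,C$ may change from line to line, and limits are taken as $T\to\infty$.

The notation $X_T\approx_dY_T$ means that $\mathbb E\varphi(X_T)-\mathbb E\varphi(Y_T)\to0$ for every bounded Lipschitz $\varphi$. Finally, put $x_t=Lw_t+\eta_t$. Its variance is $\Gamma=LQL^*+V$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$.

## 3 Estimation

As in Mas (2007) and HPQ, the operator is estimated from the first $n=T-1$ periods. Let $\hat w_t=\hat f_t-n^{-1}\sum_{s\le n}\hat f_s$ and
$$\hat Q=\frac1n\sum_{t=1}^n\hat w_t\otimes\hat w_t,\qquad \hat P=\frac1n\sum_{t=1}^{n-1}\hat w_{t+1}\otimes\hat w_t .$$
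Given the ordered eigenpairs $(\hat\lambda_k,\hat v_k)$ of $\hat Q$ and weights $\theta_k$, define
$$\hat R=\sum_k\frac{\theta_k}{\hat\lambda_k}\hat v_k\otimes\hat v_k,\qquad \hat A=\hat P\hat R,\qquad \hat h=\sum_k\frac{\theta_k^2}{\hat\lambda_k}\langle\hat v_k,\hat w_T\rangle^2 .$$

The *HPQ weights* are $\theta_k=1\{k\le K\}$. Sampling noise can create many nearly tied eigenvalues, so we also consider the *tapered weights*
$$\theta_k=\vartheta(\hat\lambda_k/\hat a),\qquad \vartheta(x)=\min\{1,(x-1)_+\},$$
where $\hat a>0$ solves $\sum_k\theta_k^2=K$. A solution exists if $\hat\lambda_K>0$, and by monotonicity all solutions give the same weights. The two sets of weights coincide when $\hat\lambda_K\ge2\hat\lambda_{K+1}$.

The rate of convergence, the level of the cutoff and the effective dimension are
$$\rho^2=\frac KT+\sigma^2,\qquad \tau=\min(\lambda_K,\rho^2)+\sigma^2,\qquad D=\sum_k\min\Big(1,\frac{\lambda_k}{\tau}\Big)+\frac{\nu^2}{\tau}.$$

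**Assumption 3.**

(a) $K\to\infty$, $\lambda_{K+1}=O(\rho^2)$ and $\sigma^2=O(\gamma_K)$.

(b) $\mathbb E\|(L-I)w_t\|^2=o(\tau)$, $\sup_t\mathbb E\|b_t\|^2=o(\rho^2)$ and $\sup_t\mathbb E\|(\Gamma+\tau I)^{-1/2}b_t\|^2=O(D^2/T)$.

(c) $D^2=o(T)$ and $D^3=o(T^2\rho^2)$.

Part (a) asks for enough components to control the truncation bias, but no more than the estimated densities effectively have. Part (b) is an undersmoothing condition. If $D\asymp K$, part (c) reduces to $K=o(\sqrt T)$, whereas HPQ need $K=o(T^{1/5})$. Section 5 shows that, for smooth densities, the assumption can be met for every sequence $N\to\infty$.

The next condition is needed only for the HPQ weights.

**Assumption 4.** There is $a\in[\gamma_{K+1},\gamma_K]$ with $a\asymp\tau$ such that $\#\{k:|\gamma_k-a|\le\omega a\}=o(T\rho^2)$ for every sequence $\omega\to0$.

It prevents the cutoff from splitting a large cluster of eigenvalues. The eigenvalue conditions of HPQ imply it in their framework.

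## 4 Analysis of the Forecast Error

Let $e_T=\hat A\hat w_T-Aw_T$ and $\chi_T=\hat h/(T\rho^2)$. Let $Z\sim\mathbb N(0,\Sigma)$ be independent of all other variables.

### 4.1 General Estimation Errors

**Theorem 1.** *Let Assumptions 1–3 hold. Use the tapered weights, or use the HPQ weights and add Assumption 4. Then $e_T=O_p(\rho)$, $\hat h=O_p(K)+o_p(T\rho^2)$, and*
$$\Big(\frac{e_T-A\eta_T}{\rho},\ \frac{A\eta_T}{\rho},\ \chi_T,\ w_T\Big)\approx_d\Big(\sqrt{\chi_T}\,Z,\ \frac{A\eta_T}{\rho},\ \chi_T,\ w_T\Big).$$

Sampling errors in the first $T-1$ periods thus leave no first-order bias. This is so although regression on noisy densities attenuates every direction with $\lambda_k\lesssim\sigma^2$. Only the last sampling error enters additively.

**Corollary 2.** *Let Assumption 1 hold and use the HPQ weights. Suppose that $\Delta_t=\hat f_t-f_t\in H$ and $\varepsilon_t$ are adapted to a filtration with $\varepsilon_{t+1}$ independent of $\mathcal F_t$. Suppose also that $N,K\to\infty$, $K^2=o(T)$, and*
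$$\sup_{t,k}\frac{\mathbb E\langle v_k,\Delta_t\rangle^2}{\lambda_k}=O(N^{-r}),\qquad \frac TK\sum_{k>K}\lambda_k\to0,\qquad \sum_{i\le K<j}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}=o(K).\tag{2}$$
*If $N^rK/T\to\infty$, then*
$$\big(\sqrt{T/K}\,e_T,\ \hat h/K\big)\approx_d\big(\sqrt{\hat h/K}\,Z,\ \hat h/K\big).$$
*If $A\ne0$ and $N^rK/T\not\to\infty$, this conclusion fails for some errors that satisfy the hypotheses.*

The conditions in (2) are implied by those of HPQ's Theorem 8. We add that the errors do not anticipate future innovations, and we drop their convexity, boundedness and correlation conditions. The limit (1) follows when $\hat h/K\to_p1$, for which Proposition 4 gives a sufficient condition.

Some such condition is necessary. Take $A=0$, $\Delta_t=0$, $\mu=1$, $v_k=\sqrt2\cos(\pi kx)$, $\lambda_k=ce^{-k}$ with $c$ small, and $K=\lceil2\ln T\rceil$. Let
$$\varepsilon_t=\zeta_t\sum_k\sqrt{\lambda_k}\,s_{tk}v_k,$$
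with independent random signs $s_{tk}$ and an independent $\zeta_t^2$ uniform on $\{1/2,3/2\}$. Equation (10) below gives $\hat h/K=\zeta_T^2+o_p(1)$, so the limit in (1) is a non-Gaussian scale mixture.

### 4.2 Repeated Cross-Sections

The first condition in (2) requires the error to be small relative to the signal in every direction. No estimator with a finite-dimensional range satisfies it. We now turn to densities that are actually estimated from samples.

**Assumption 5.**

(a) $c\le f_t\le C$. Given $(f_t)$, the observations $X_{ti}$, $i\le N$, are independent, and $X_{ti}$ has density $f_t$. Moreover $N\to\infty$.

(b) $\hat f_t=N^{-1}\sum_i\kappa(\cdot,X_{ti})$, where $\int\kappa(x,y)dx=1$, $\sup_y\|\kappa(\cdot,y)\|^2\le CJ$ and $J=o(N)$. The integral operator $L$ with kernel $\kappa$ and its adjoint converge strongly to $I$.

This covers histograms, piecewise polynomial and wavelet projections, and periodized kernel estimators. From now on $\sigma^2=1/N$, $\nu^2=J/N$ and $b_t=0$. Define $\Psi(f)$ by
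$$\langle v,\Psi(f)v\rangle=\operatorname{Var}_f\big((A^*v)(X)\big),$$
where $X$ has density $f$. Let $Z'$ be $\mathbb N(0,\Psi(f_T))$ conditionally on all other variables.

For inference on $\langle v,Aw_T\rangle$, put $\tilde A=\hat P(\hat Q+\sqrt\rho\,I)^{-1}$ and
$$\hat s_1^2=\frac1n\sum_{t<n}\langle v,\hat w_{t+1}-\tilde A\hat w_t\rangle^2 .$$
Let $\hat s_2^2$ be the sample variance of $\langle\tilde A^*v,\kappa(\cdot,X_{Ti})\rangle$ over $i\le N$, and set $\hat s^2=\hat h\hat s_1^2/T+\hat s_2^2/N$. Studentization requires the nondegeneracy condition
$$\rho^2=O_p(\hat h/T+1/N),\tag{3}$$
which involves only observable quantities.

**Theorem 3.** *Let Assumptions 1, 3 and 5 hold, together with Assumption 4 if the HPQ weights are used. Then*
$$\big(e_T/\rho,\ \chi_T,\ w_T\big)\approx_d\big(\sqrt{\chi_T}\,Z+(N\rho^2)^{-1/2}Z',\ \chi_T,\ w_T\big).\tag{4}$$

*(a) If $A\neq0$ and (3) holds, then $\sqrt{T/\hat h}\,e_T\to_d\mathbb N(0,\Sigma)$ if and only if $NK/T\to\infty$.*

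*(b) If $NK/T\to0$, then $\sqrt N\,e_T$ converges to the mixed normal law of $Z'$.*

*(c) If (3) holds, $\langle v,\Sigma v\rangle>0$ and $A^*v\ne0$, then $\langle v,e_T\rangle/\hat s\to_d\mathbb N(0,1)$.*

By (c), the interval $\langle v,\hat A\hat w_T\rangle\pm z_{\alpha/2}\hat s$ has asymptotic coverage $1-\alpha$ in every regime.

**Proposition 4.** *Let the conditions of Theorem 1 hold. Suppose that $\varepsilon_t$ has independent coordinates $\zeta_{tk}$ in some orthonormal basis, with $\mathbb E\zeta_{tk}^4\le C(\mathbb E\zeta_{tk}^2)^2$. If $\sigma^2=o(\tau)$, then $\hat h/K\to_p1$. Under Assumption 5, condition (3) holds.*

### 4.3 An Efficiency Bound

Call a bounded $u\in H$ *admissible* if the law of $\varepsilon_t+su$ tends to that of $\varepsilon_t$ in total variation as $s\to0$. The admissible directions are dense if, for instance, $\varepsilon_t$ has independent, absolutely continuous coordinates in a basis of bounded functions.

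**Theorem 5.** *Let Assumptions 1 and 5(a) hold, and let the admissible directions be dense in $H$. Let $\tilde w$ be any function of the observations up to time $T$, the true densities $(f_t)_{t<T}$ and the model. If $A^*v\ne0$ and $z>0$, then*
$$\limsup_{T\to\infty}\mathbb P\big(\sqrt N|\langle v,\tilde w-Aw_T\rangle|\le z\big)\le\mathbb P\big(|\langle v,Z'\rangle|\le z\big).$$

When $NK/T\to0$, no method can therefore converge at the rate in (1). By Theorem 3(b), the forecast $\hat A\hat w_T$ then attains the bound.

## 5 Examples

In both examples, Assumptions 1 and 5(a) hold.

### 5.1 Arbitrary Cross-Sectional Size

Suppose that $\mathbb E\|w_t''\|^2<\infty$. Let $L$ be the projection on piecewise linear functions over $J\asymp N^{1/3}$ equal cells. Then $\mathbb E\|(L-I)w_t\|^2=O(J^{-4})=o(1/N)$, and the same approximation bound gives $\lambda_k=O(k^{-4})$.

Take the smallest $K$ with $\lambda_{K+1}\le K/T+1/N$. Then $\lambda_K\gtrsim\rho^2\asymp\tau$, so $\gamma_K\gtrsim\tau$ by (5) below. Also
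$$D\le C\tau^{-1/4}+CN^{1/3}\min(1,T/N)=O(T^{1/3}).$$
Hence Theorem 3 applies to the tapered weights for *every* sequence $N\to\infty$, with no further condition on the eigenvalues. The threshold $NK/T\to\infty$ becomes
$$N\gg T^{p/(p+1)}\ \text{ if }\lambda_k\asymp k^{-p},\qquad N\gg T/\ln T\ \text{ if }\lambda_k\asymp e^{-k}.$$

In these two cases the theorem also applies to the HPQ weights, for every $N$, with some $K'\asymp K$. Indeed, for a large constant $M$, (5) shows that at most $K$ of the $\gamma_k$ exceed $M\rho^2/2$. Apply the Hardy–Littlewood maximal inequality to their counting measure. It yields $a\in[M\rho^2,2M\rho^2]$ with
$$\#\{k:|\gamma_k-a|\le\omega a\}\le C\omega K\quad\text{for all }\omega\le1/2.$$
Put $K'=\#\{k:\gamma_k>a\}$. Then $\lambda_{K'+1}\lesssim\rho^2\lesssim\lambda_{K'}$ by (5). Thus $K'\asymp K$, and Assumptions 3 and 4 hold for $K'$.

### 5.2 Principal Components That Are Mostly Noise

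Suppose that $\lambda_k=O(e^{-k})$ and $\mathbb E\|w_t'\|^2<\infty$, and that $\mu$ is continuous with level sets of measure zero. For $0<\epsilon<1/8$, use histograms with $J=2K\asymp T^{1/2-\epsilon}$ cells and $N\asymp T^{1/2+2\epsilon}$. Then $J^{-2}=o(1/N)$, $\gamma_K\asymp\tau\asymp1/N$ and $D\asymp K$, so Assumption 3 holds.

On step functions, $N\Gamma$ is the diagonal matrix of the cell averages of $\mu$, plus a matrix of rank $O(\ln T)$, plus a matrix of norm $o(1)$. Any interval of vanishing length therefore contains $o(J)$ of its eigenvalues, which gives Assumption 4.

Under (3), the HPQ estimator thus satisfies $\sqrt{T/\hat h}\,e_T\to_d\mathbb N(0,\Sigma)$ with $N\asymp T^{1/2+2\epsilon}$. Only $O(\ln T)$ of the $\lambda_k$ exceed the noise level.

## 6 Conclusions

Sampling error in the densities can be ignored for forecast inference exactly when $NK/T\to\infty$. Otherwise it adds an estimable variance that comes from the last period, and far below the threshold this variance is the smallest possible. Our results require undersmoothing and $K=o(\sqrt T)$. They do not cover the HPQ weights when the cutoff splits a large cluster of eigenvalues; for that case we rely on the taper.

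## Appendix: Mathematical Proofs

Lemmas 6–9 are proved under the conditions of Theorem 1. We use the coupling of Hörmann and Kokoszka (2010) and a ridge normalization as in Mas and Roche (2026). Lemma 7 is the classical Hilbert–Schmidt Lipschitz argument (Birman and Solomyak, 2003). The martingale approach to the leading term follows Mas (2007).

Put $G=\Gamma+\tau I$, $\hat G=\hat Q+\tau I$, and
$$|B|_G=\|BG^{1/2}\|_2,\qquad \delta=\|G^{-1/2}(\hat Q-\Gamma)G^{-1/2}\|_2 .$$
With $z_t=x_t+b_t$ and $\bar z=n^{-1}\sum_{t\le n}z_t$, we have $\hat w_t=z_t-\bar z$.

The numbers $\sqrt{\gamma_k}$ and $\sqrt{\lambda_k}$ are the singular values of the maps $u\mapsto\langle u,x_t\rangle$ and $u\mapsto\langle u,w_t\rangle$ into $L^2(\mathbb P)$. Weyl's inequality gives
$$\sup_k|\sqrt{\gamma_k}-\sqrt{\lambda_k}|\le C\sigma+o(\sqrt\tau).\tag{5}$$
By Assumption 3(a), it follows that $\gamma_{K+1}\le C\tau$ and $\gamma_K\ge c\tau$. Also $\tau\le2\rho^2$, $\tau\to0$ and $\|\Gamma-Q\|\to0$. Since $LQL^*\le G$, we have $\|G^{-1/2}LQ^{1/2}\|\le1$, and hence $\|G^{-1/2}LA\|\le C$.

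Let $Y_t=(G^{-1/2}Lw_t,\tau^{-1/2}\eta_t)\in H\oplus H$. The vector $G^{-1/2}x_t$ is a linear image of $Y_t$ under a map of norm at most $\sqrt2$. A superscript $(j)$ on a variable dated $t$ means that the $\varepsilon_s$ with $s\le t-j$ are replaced by independent copies.

**Lemma 6.**

*(a) We have $\mathbb E\|Y_t\|^4\le CD^2$ and $K\le CD$. For some $q<1$, $\mathbb E\|Y_t-Y_t^{(j)}\|^4\le CD^2q^j$.*

*(b) For every $m$,*
$$\mathbb E\Big\|\frac1m\sum_{t=1}^m\big(Y_t\otimes Y_t-\mathbb E(Y_t\otimes Y_t)\big)\Big\|_2^2\le\frac{CD^2}m.$$
*Moreover, $\delta$ and $\|G^{-1/2}\bar z\|$ are $O_p(D/\sqrt T)$, and $\|\bar z\|=o_p(\rho)$.*

*(c) If $B$ is $\mathcal F_n$-measurable, then $\|Bx_T\|=O_p(1)|B|_G$ and $\|B(\hat w_T-x_T)\|=o_p(1)|B|_G$.*

**Proof.** Let $\xi_k=\langle v_k,w_t\rangle/\sqrt{\lambda_k}$. Split $w_t$ according to whether $\lambda_k>\tau$. Using $\|G^{-1/2}LQ^{1/2}\|\le1$ on the first part and $\|G^{-1/2}L\|\le C\tau^{-1/2}$ on the second gives
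$$\|G^{-1/2}Lw_t\|^2\le C\sum_k\min(1,\lambda_k/\tau)\xi_k^2 .$$
Minkowski's inequality and Assumption 2(b) yield the fourth moment bound. Then $cK\le\operatorname{tr}(\Gamma G^{-1})\le CD$. Next, $w_t-w_t^{(j)}$ is $A^j$ applied to a difference of two copies of $w_0$, and $\|G^{-1/2}LA^j\|\le C\|A^{j-1}\|$ decays geometrically. Together with Assumption 2(b), this proves (a).

The variable $Y_j^{(j)}$ has the law of $Y_j$ and is independent of $Y_0$. The lag-$j$ covariance of $Y_t\otimes Y_t$ in the Hilbert–Schmidt inner product is therefore
$$\mathbb E\langle Y_0,Y_j\rangle^2-\mathbb E\langle Y_0,Y_j^{(j)}\rangle^2=O(D^2q^{j/4})$$
by Hölder's inequality. Summing over $j$ gives the first claim in (b). In the same way, $\mathbb E\|n^{-1}\sum_t Y_t\|^2\le CD/T$, which with Assumption 3(b) bounds $G^{-1/2}\bar z$.

We will repeatedly use the inequality
$$\Big\|\frac1n\sum u_t\otimes y_t\Big\|_2^2\le\Big(\frac1n\sum\|u_t\|^2\Big)\Big\|\frac1n\sum y_t\otimes y_t\Big\|.\tag{6}$$
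In $\hat Q=n^{-1}\sum z_t\otimes z_t-\bar z\otimes\bar z$, it shows that the terms involving $b_t$ contribute $O_p(D/\sqrt T)$ to $\delta$. Finally, the sample means of $w_t$ and $\eta_t$ are $O_p(T^{-1/2})=o_p(\rho)$, and that of $b_t$ is $o_p(\rho)$.

For (c), write $x_T=(L\varepsilon_T+\eta_T)+LAw_n$. Given $\mathcal F_n$, the first term is centered with variance at most $L\Sigma L^*+C\sigma^2I\le CG$. The second has $\|G^{-1/2}LAw_n\|=O_p(1)$. Also $\|G^{-1/2}(b_T-\bar z)\|=o_p(1)$. ∎

In particular $\rho\to0$ and $\delta=o_p(1)$. We work on the event $\delta\le1/2$, where
$$G/2\le\hat G\le3G/2,\qquad |\hat\lambda_k-\gamma_k|\le\delta(\gamma_k+\tau).$$
The second inequality follows from $(1-\delta)G\le\hat G\le(1+\delta)G$ and the min-max principle.

For $0<\omega\le1$, an *$\omega$-ramp* is a function $\phi$ that rises linearly from 0 to 1 on a subinterval of $[c\tau,C\tau]$ of length at least $c\omega\tau$, and is constant on either side. Write $g_\phi(x)=\phi(x)/x$.

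**Lemma 7.** *For every $\omega$-ramp $\phi$,*
$$\|G^{1/2}(g_\phi(\hat Q)-g_\phi(\Gamma))G^{1/2}\|_2+\|\phi(\hat Q)-\phi(\Gamma)\|_2\le C\delta/\omega .$$

**Proof.** Both $g=g_\phi$ and $g=\phi/\tau$ satisfy $|g'(x)|\le C\omega^{-1}(x+\tau)^{-2}$. Hence
$$|g(x)-g(y)|\le \frac{C|x-y|}{\omega(x+\tau)(y+\tau)}.$$
Let $(u_j)$ be an eigenbasis of $\Gamma$, with eigenvalues $\gamma(u_j)$, and complete $(\hat v_i)$ to a basis. Then
$$\langle\hat v_i,(g(\hat Q)-g(\Gamma))u_j\rangle=\big(g(\hat\lambda_i)-g(\gamma(u_j))\big)\langle\hat v_i,u_j\rangle,$$
and the same identity holds with $g(x)=x$. Comparing entries gives
$$\|\hat G^{1/2}(g(\hat Q)-g(\Gamma))G^{1/2}\|_2\le C\omega^{-1}\|\hat G^{-1/2}(\hat Q-\Gamma)G^{-1/2}\|_2 .$$
It remains to use $G\le2\hat G$ and, for $g=\phi/\tau$, the bound $G\ge\tau I$. ∎

Fix $\omega\to0$ so slowly that $D^2=o(\omega^2T)$ and $D^3=o(\omega^2T^2\rho^2)$.

**Lemma 8.** *There are nonrandom $\omega$-ramps $\phi_-\le\phi_+$ such that, with probability tending to one, $\phi_-(\hat\lambda_k)\le\theta_k\le\phi_+(\hat\lambda_k)$ for all $k$. They satisfy*
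$$\|(\phi_+-\phi_-)(\Gamma)\|_2^2=o(T\rho^2),\qquad \|\phi_-(\Gamma)\|_2^2=K+o(T\rho^2),\qquad \|\phi_-(\Gamma)\|_2^2=O(K).$$

**Proof.** For the HPQ weights, let $\phi_+$ rise on $[(1-2\omega)a,(1-\omega)a]$ and $\phi_-$ on $[(1+\omega)a,(1+2\omega)a]$. Since $\delta=o_p(\omega)$, with probability tending to one $\hat\lambda_K\ge(1-\omega)a$ and $\hat\lambda_{K+1}\le(1+\omega)a$. This gives the inequalities for $\theta_k$. Also $\phi_-(\gamma_k)\le1\{k\le K\}\le\phi_+(\gamma_k)$, with equalities unless $|\gamma_k-a|\le2\omega a$. Assumption 4 gives the remaining claims.

For the tapered weights, with probability tending to one $\hat\lambda_K\ge2c\tau$ and $\hat\lambda_{K+1}\le C\tau$ for suitable $c,C$. We may then take $\hat a\in[c\tau,C\tau]$. The function $F(a)=\|\vartheta(\Gamma/a)\|_2$ is continuous and nonincreasing, and Lemma 7 gives $|F(\hat a)-\sqrt K|\le C\delta$. So $\hat a$ lies, with probability tending to one, in the nonrandom interval
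$$[a_+,a_-]=\{a\in[c\tau,C\tau]:|F(a)-\sqrt K|\le1\}.$$
Take $\phi_\pm=\vartheta(\cdot/a_\pm)$. Then $\|(\phi_+-\phi_-)(\Gamma)\|_2^2\le F(a_+)^2-F(a_-)^2\le4\sqrt K$. ∎

Write $g_\pm=g_{\phi_\pm}$, $R=g_-(\Gamma)$ and $[u_t,y_t]=n^{-1}\sum_{t<n}u_t\otimes y_t$. The operator $G^{1/2}RG^{1/2}$ has bounded norm, and so does $G^{1/2}\hat RG^{1/2}$ on the event in Lemma 8. Put $S=[\varepsilon_{t+1}+\eta_{t+1},x_t]$. Its summands are martingale differences, so for nonrandom $B$,
$$\mathbb E\|SB\|_2^2\le CT^{-1}\|\Gamma^{1/2}B\|_2^2 .\tag{7}$$

**Lemma 9.** $\|(\hat P-A\hat Q-S)G^{-1/2}\|_2=o_p(\rho)$.

**Proof.** Let $d_t=(L-I)w_t+b_t$ and $c_t=d_{t+1}-Ad_t-(I-A)\bar z$. Then
$$\hat w_{t+1}-A\hat w_t=\varepsilon_{t+1}+\eta_{t+1}-A\eta_t+c_t.$$
Consequently $\hat P-A\hat Q-S$ equals
$$[c_t,\hat w_t]+[\varepsilon_{t+1}+\eta_{t+1},b_t-\bar z]-[A\eta_t,b_t-\bar z]-\frac{A\hat w_n\otimes\hat w_n}{n}-A[\eta_t,x_t].$$
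We multiply each term by $G^{-1/2}$ on the right and bound its Hilbert–Schmidt norm.

The first is $o_p(\rho)$ by (6), since $n^{-1}\sum\|c_t\|^2=o_p(\rho^2)$. The second is $o_p(T^{-1/2})$, by martingale orthogonality for $b_t$ and by Lemma 6(b) for $\bar z$. The third is $o_p(\sigma)$ by (6), since $\mathbb E\|A\eta_t\|^2\le C\sigma^2\|A\|_2^2$. The fourth is $O_p(\sqrt D/T)=o_p(\rho)$.

The last term is the attenuation bias. Since $\mathbb E(\eta_t\otimes x_t)=V$, Lemma 6(b) bounds it by
$$\|AVG^{-1/2}\|_2+O_p(\sqrt\tau D/\sqrt T)=\|AVG^{-1/2}\|_2+o_p(\rho).$$
If $\sigma=0$, we are done. Otherwise the operators $\sigma G^{-1/2}$ have norm at most one, and for each $u$,
$$\|\sigma G^{-1/2}Qu\|\le\sigma\|\Gamma^{1/2}u\|+\|Q-\Gamma\|\,\|u\|\to0 .$$
As $Q$ has dense range, $\sigma G^{-1/2}\to0$ strongly. By Assumption 2(c), $(\sigma G^{-1/2})(\sigma^{-2}V)$ is also bounded and tends to zero strongly. Since $A^*$ is Hilbert–Schmidt, dominated convergence gives $\|G^{-1/2}VA^*\|_2=o(\sigma)$. ∎

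**Proof of Theorem 1.** *Step 1: linearization.* With $\hat\Theta=\hat Q\hat R$,
$$\hat A-A=S\hat R+(\hat P-A\hat Q-S)\hat R-A(I-\hat\Theta).$$
The middle term is $o_p(\rho)$ in $|\cdot|_G$ by Lemma 9.

Since $\theta_k=1$ whenever $\hat\lambda_k\ge C\tau$, we have $|A(I-\hat\Theta)|_G^2\le C\tau\|A(I-\hat\Theta)\|_2^2$. Moreover,
$$\|(I-\hat\Theta)Q\|\le C\tau+\|\hat Q-Q\|=o_p(1).$$
Thus $(I-\hat\Theta)u\to_p0$ for each $u\in H$. As $A$ is Hilbert–Schmidt, $|A(I-\hat\Theta)|_G=o_p(\rho)$.

By (7) and Lemma 7,
$$|S(g_\pm(\hat Q)-g_\pm(\Gamma))|_G\le C\|SG^{-1/2}\|_2\,\frac\delta\omega=O_p\Big(\frac{D^{3/2}}{\omega T}\Big)=o_p(\rho).$$
The operators $\hat R$, $g_\pm(\hat Q)$ and $\hat G$ share an eigenbasis, and $\hat G$ is comparable to $G$. Lemma 8 and (7) therefore give
$$|S(\hat R-g_-(\hat Q))|_G\le C|S(g_+-g_-)(\hat Q)|_G\le C|S(g_+-g_-)(\Gamma)|_G+o_p(\rho)=o_p(\rho).$$
Also $\mathbb E|[\eta_{t+1},x_t]R|_G^2\le C\nu^2K/T=o(\rho^2)$. With $S_0=[\varepsilon_{t+1},x_t]$, we have shown that
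$$|\hat A-A-S_0R|_G=o_p(\rho),\qquad |S_0R|_G=O_p(\rho).\tag{8}$$
Now $e_T=(\hat A-A)\hat w_T+A\eta_T+A(d_T-\bar z)$. By Lemma 6(c),
$$e_T=S_0Rx_T+A\eta_T+o_p(\rho).\tag{9}$$

*Step 2: the scale.* Lemmas 7 and 8 give
$$|\hat Q^{1/2}(\hat R-R)|_G\le C\|(\phi_+-\phi_-)(\hat Q)\|_2+C\delta/\omega=o_p(\sqrt T\rho).$$
Hence $\hat h^{1/2}=\|\hat Q^{1/2}\hat R\hat w_T\|=\|\hat Q^{1/2}Rx_T\|+o_p(\sqrt T\rho)$. Since $\mathbb E\|G^{1/2}Rx_T\|^2=O(K)$, replacing $\hat Q$ by $\Gamma$ changes the square of the last norm by $O_p(\delta K)$. With $W=\Gamma^{1/2}R$ and $h=\|Wx_T\|^2$, we obtain
$$\hat h=h+o_p(T\rho^2),\qquad \mathbb Eh=\|\phi_-(\Gamma)\|_2^2.\tag{10}$$

*Step 3: decoupling the last period.* Let $m=\lfloor\sqrt T\rfloor$. Denote by $x^\circ,\eta^\circ,w^\circ$ the variables $x_T^{(m)},\eta_T^{(m)},w_T^{(m)}$, and put $\chi^\circ=\|Wx^\circ\|^2/(T\rho^2)$. They generate a $\sigma$-field $\mathcal G$ that is independent of $(\varepsilon_s,U_s)_{s\le T-m}$. By Lemma 6(a) and (10),
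$$(A\eta_T/\rho,\ \chi_T,\ w_T)-(A\eta^\circ/\rho,\ \chi^\circ,\ w^\circ)=o_p(1).$$

The summands of $S_0R$ with $t\ge T-m$ contribute $O_p(\sqrt{mK}/T)=o_p(\rho)$ in $|\cdot|_G$. By Lemma 6(c), they may be removed from (9). Since $\|G^{-1/2}(x_T-x^\circ)\|=o_p(1)$, it follows that
$$\frac{e_T-A\eta_T}\rho=M_T+o_p(1),\qquad M_T=\sum_{t<T-m}\alpha_t\varepsilon_{t+1},\qquad \alpha_t=\frac{\langle x_t,Rx^\circ\rangle}{n\rho}.$$
Conditionally on $\mathcal G$, this is a martingale transform of the innovations.

*Step 4: the limit.* Lemma 6(b) gives $\sum\alpha_t^2=\chi^\circ+o_p(1)$. Since $\mathbb E\max_{t\le T}\|Y_t\|^4\le CTD^2=o(T^2)$,
$$\max_t|\alpha_t|\le\frac{o_p(\sqrt T)\,O_p(\sqrt K)}{n\rho}=o_p(1).$$

Fix $v\in H$, and let $\psi$ be the characteristic function of $\langle v,\varepsilon_t\rangle$. Choose $\epsilon_T\to0$ with $\mathbb P(\max|\alpha_t|>\epsilon_T)\to0$. Set the $\alpha_t$ to zero from the first time that $|\alpha_t|>\epsilon_T$ or $\sum_{s\le t}\alpha_s^2>\chi^\circ+1$. This modification is predictable and occurs with vanishing probability.

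The product $\prod_t e^{i\alpha_t\langle v,\varepsilon_{t+1}\rangle}/\psi(\alpha_t)$ then has conditional mean one given $\mathcal G$, and it is bounded on $\{\chi^\circ\le C\}$. Also $\prod_t\psi(\alpha_t)=\exp(-\chi^\circ\langle v,\Sigma v\rangle/2)+o_p(1)$. Therefore
$$\mathbb E\big(e^{i\langle v,M_T\rangle}\mid\mathcal G\big)-\exp(-\chi^\circ\langle v,\Sigma v\rangle/2)\to_p0.\tag{11}$$

For every orthogonal projection $\Pi$, the unmodified sum satisfies $\mathbb E\|\Pi M_T\|^2\le C\operatorname{tr}(\Pi\Sigma)$. Likewise $\mathbb E\|\Pi A\eta_T\|^2\le C\rho^2\|\Pi A\|_2^2$. Taking $\Pi=\sum_{k>j}v_k\otimes v_k$ with $j$ large shows that all the sequences are tight. By (11), the two vectors in the theorem have the same subsequential limits. ∎

**Proof of Corollary 2.** Take $L=I$, $\eta_t=0$ and $b_t=\Delta_t$. Then $\Gamma=Q$, $\rho^2=K/T$ and $\tau=\min(\lambda_K,K/T)$.

The terms with $i=K$ in (2) give $\sum_{j>K}\lambda_j=o(K\lambda_K)$. With the second condition in (2), this yields $D=K+o(K)$. Moreover,
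$$\mathbb E\|b_t\|^2=O(N^{-r})=o(\rho^2),\qquad \mathbb E\|G^{-1/2}b_t\|^2\le CN^{-r}D=o(D^2/T).$$
Thus Assumption 3 holds.

To check Assumption 4, let $T$ be large. If $\lambda_{K+1}<\lambda_K/4$, then $\lambda_{K+1}<\tau/4$ and $\lambda_K\ge\tau$, so $a=\tau/2$ works. Otherwise $\tau=\lambda_K$, and we take $a=\lambda_K$. Each $k$ with $\lambda_k\in[a/2,2a]$ contributes at least $1/8$ to the double sum in (2), through the pair $(k,K+1)$ or $(K,k)$. There are thus $o(K)$ such indices, and Theorem 1 applies.

For sharpness, take $\Delta_t=-sw_t$ with $s=N^{-r/2}$. This leaves $\hat A$ and $\hat h$ at their error-free values, and $e_T=(1-s)e_T^0-sAw_T$, where $e_T^0$ is the forecast error with exact data. Pass to a subsequence along which $s\sqrt{T/K}\to c_0\in(0,\infty]$ and $(\hat h/K,w_T)\to_d(\chi,w)$. By (10), $\mathbb E\chi<\infty$. If $c_0=\infty$, then $\sqrt{T/K}\,e_T$ is not tight. Otherwise its limit is $\sqrt\chi Z-c_0Aw$, which has a larger second moment than $\sqrt\chi Z$. ∎

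**Proof of Theorem 3.** We first verify Assumption 2. Generate each $X_{ti}$ as the abscissa of the first point below the graph of $f_t$ in its own i.i.d. uniform sequence on $[0,1]\times[0,C]$. Let $U_t$ collect these sequences. Draws generated in this way from $f$ and $f'$ differ with probability at most $\int|f-f'|\le\|f-f'\|$.

Centered i.i.d. vectors satisfy $\mathbb E\|\sum_{i\le N}\xi_i\|^4\le3N^2\mathbb E\|\xi_1\|^4$. This gives both fourth moment conditions with $\nu^2=J/N$. Also
$$N\langle u,V(f)u\rangle=\operatorname{Var}_f\big((L^*u)(X)\big)\le C\|u\|^2.$$
Thus $NV=L\Omega L^*$ for a fixed bounded operator $\Omega$, and this converges strongly. So Theorem 1 applies.

Let $k_A:[0,1]\to H$ be the kernel of the Hilbert–Schmidt operator $A$. Then
$$\int\|A\kappa(\cdot,y)-k_A(y)\|^2dy=\|AL-A\|_2^2\to0 .$$
Since $f_T$ is bounded,
$$\sqrt NA\eta_T=N^{-1/2}\sum_i\big(k_A(X_{Ti})-Af_T\big)+o_p(1).$$
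Given $f_T=f$, the sum converges to $\mathbb N(0,\Psi(f))$ by the central limit theorem in $H$.

It remains to show that $\chi_T$ is asymptotically a function of $f_T$. Given $f_T$, the vector $W\eta_T$ is a sum of $N$ centered i.i.d. vectors $\xi_i$. Since $\|W\|^2\le C/\tau\le CN$, we have $\|\xi_i\|^2\le CJ/N\le C$. The variance $\Lambda=WV(f_T)W$ of the sum has $\|\Lambda\|\le C$. Hence
$$\operatorname{Var}(\|W\eta_T\|^2\mid f_T)\le2\|\Lambda\|_2^2+N\mathbb E(\|\xi_1\|^4\mid f_T)\le C\operatorname{tr}\Lambda .$$
The cross term in $h=\|WLw_T+W\eta_T\|^2$ has conditional variance at most $C\|WLw_T\|^2$. Thus $\operatorname{Var}(h\mid f_T)\le C\mathbb E(h\mid f_T)$, and
$$h=\|WLw_T\|^2+\operatorname{tr}\big(WV(f_T)W\big)+O_p(\sqrt K).\tag{12}$$
Together with (10) and Theorem 1, this proves (4).

Part (b) and the sufficiency in (a) follow at once. For the other claims, pass to a subsequence along which $(\chi_T,f_T)\to_d(\chi,f)$ and $1/(N\rho^2)\to\beta$. The limit of $\langle v,e_T\rangle/\rho$ is conditionally normal, with variance
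$$\chi\langle v,\Sigma v\rangle+\beta\langle v,\Psi(f)v\rangle.\tag{13}$$
If $A^*v\neq0$, then $A^*v\in H$ is not constant, so $\langle v,\Psi(f)v\rangle>0$.

If $NK/T\not\to\infty$, the subsequence can be chosen with $\beta>0$. By (13) and the portmanteau theorem,
$$\limsup\mathbb P\big(|\langle v,e_T\rangle|\le\sqrt{\hat h/T}\big)<\mathbb P(|\langle v,Z\rangle|\le1)$$
along it. This proves necessity in (a).

For (c), Lemma 9 and (7) give $\|\hat P-A\hat Q\|=O_p(\rho)$. Therefore
$$\tilde A^*v-A^*v=O_p(\sqrt\rho)-\sqrt\rho\,(\hat Q+\sqrt\rho\,I)^{-1}A^*v.$$
The operator $\sqrt\rho\,(\hat Q+\sqrt\rho\,I)^{-1}$ is a contraction, and it maps each $Qu$ to $o_p(1)$ because $\|\hat Q-Q\|=o_p(1)$. So $\tilde A^*v\to_pA^*v$, and hence $\hat s_1^2\to_p\langle v,\Sigma v\rangle$.

Next, $L^*\tilde A^*v\to_pA^*v$ in $L^2$, and this function is independent of the last sample given $f_T$. Since $f_T\le C$, the law of large numbers gives $\hat s_2^2-\langle v,\Psi(f_T)v\rangle\to_p0$. Thus $\hat s^2/\rho^2$ converges jointly to (13), which is positive almost surely by (3). ∎

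**Proof of Proposition 4.** The variable $\|WLw_T\|^2$ is a quadratic form in independent standardized variables with bounded fourth moments. Its variance is at most
$$C\|WLQL^*W\|_2^2\le C\|\phi_-(\Gamma)^2\|_2^2=O(K).$$
Hence $\|WLw_T\|^2=\mathbb Eh-\operatorname{tr}(WVW)+O_p(\sqrt K)$.

If $\sigma^2=o(\tau)$, then $T\rho^2/K\to1$ and $\mathbb E\|W\eta_T\|^2=\operatorname{tr}(WVW)\le C\sigma^2K/\tau=o(K)$. Now (10) and Lemma 8 give $\hat h/K\to_p1$.

Under Assumption 5, the bounds on the densities imply $V(f_T)\ge cV$. By (12), $h\ge c\,\mathbb Eh-O_p(\sqrt K)$. Thus $\hat h\ge cK-o_p(T\rho^2)$, which implies (3). ∎

**Proof of Theorem 5.** We use a local shift argument of Hájek–Le Cam type (van der Vaart, 1998, Chapter 8). Put $g=A^*v$ and condition on everything before time $T$. Let $\pi(f)$ be the conditional probability that
$$\sqrt N\,|\langle v,\tilde w\rangle-\langle g,f-\mu\rangle|\le z$$
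when the last sample is drawn from $f$. Set $\pi(f)=0$ if $f$ is not a density. We must bound $\mathbb E\pi(f_T)$.

For an admissible $u$ and a Borel set $B$,
$$\mathbb E\,1_B(f_T)\{\pi(f_T+su)-\pi(f_T)\}\to0\quad\text{as }s\to0,\tag{14}$$
uniformly over all forecasters and all $T$. With a bounded Lipschitz function in place of $1_B$, this follows from total variation continuity, because $\varepsilon_T$ is independent of the past. The general case follows by approximating $1_B$ in $L^1$ of the law of $f_T$.

Normalize $u$ so that $\langle g,u\rangle=1$, and put $I_u(f)=\int u^2/f$. Fix $z'>z$ and an integer $\ell$, and let $f^j=f+2jz'u/\sqrt N$ for $j=1,\dots,\ell$. If $c\le f\le C$, these are densities for large $N$. The events defining $\pi(f^1),\dots,\pi(f^\ell)$ are disjoint, so
$$\sum_j\pi(f^j)\le\mathbb E_f\max_j\Lambda_j,\qquad \Lambda_j=\prod_{i\le N}\frac{f^j}{f}(X_i).$$

A Taylor expansion shows that $(\Lambda_j)$ converges in law to the likelihood ratios of $\mathbb N(2jz'\sqrt{I_u(f)},1)$ against $\mathbb N(0,1)$. These ratios and their limits all have mean one, so they are uniformly integrable. With $\Phi$ the standard normal distribution function,
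$$\mathbb E_f\max_j\Lambda_j\to1+(\ell-1)\big\{2\Phi\big(z'\sqrt{I_u(f)}\big)-1\big\}.$$
Average (14) over $j$ and use dominated convergence. Letting $\ell\to\infty$ and $z'\downarrow z$ gives
$$\limsup_T\mathbb E\,1_B(f_T)\pi(f_T)\le\mathbb E\,1_B(f_T)\big\{2\Phi\big(z\sqrt{I_u(f_T)}\big)-1\big\}.$$

Take a sequence $(u_i)$ of admissible directions that is dense in $\{u\in H:\langle g,u\rangle=1\}$. Apply the last bound on the sets where each of $I_{u_1},\dots,I_{u_k}$ is smallest, add the results, and let $k\to\infty$. By the Cauchy–Schwarz inequality, the infimum of $I_u(f)$ over this hyperplane is $1/\operatorname{Var}_f(g(X))$, attained at $u$ proportional to $f\,(g-\langle g,f\rangle)$. Since $f\ge c$, $I_u(f)$ is continuous in $u$, so the sequence has the same infimum. The bound becomes
$$\mathbb E\big\{2\Phi\big(z/\langle v,\Psi(f_T)v\rangle^{1/2}\big)-1\big\}=\mathbb P(|\langle v,Z'\rangle|\le z).\qquad∎$$
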